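# Exact conditions for robust ergodicity and tracking in antithetic integral control of unimolecular networks with fluctuating rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness theorem of Briat and Khammash for antithetic integral control concerns stochastic reaction networks whose rates are unknown but constant. We study unimolecular networks whose rates move in a compact set and may depend on time, on the state and on the past. When the uncertainties attached to different reactants are independent, we prove that the controller works under all such fluctuations if and only if it works for each constant rate vector. For a box of rates, one linear program of linear size decides this and gives the exact range of set-points. We obtain uniform exponential moment bounds and tracking in time average. Markovian rates give exponential forgetting of the initial state and a tracking error controlled by their variation in time, and stationary extrinsic noise leaves no asymptotic error in the mean. No irreducibility is assumed. Without independence, the equivalence can fail and even the constant-rate problem is coNP-hard. In that case we give a necessary and sufficient condition for rates that depend on time only.

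## I. Introduction

A regulatory circuit in a living cell operates in conditions that do not settle. Enzyme levels fluctuate, the cell cycle modulates expression, and the circuit competes with its host for resources. The *antithetic integral controller* of Briat, Gupta and Khammash [1], implemented in bacteria in [2], achieves *perfect adaptation* at low copy numbers: after a step change in the rates, the mean output returns to its set-point. It is natural to ask what remains of this property when the rates keep changing. The answer cannot be read off from the constant case, since switching between stable systems may create instability.

For unimolecular networks with known rates, ergodicity and tracking are proved in [1] under irreducibility, Hurwitz stability, output controllability and a lower bound on the set-point. Briat and Khammash [3] extended this to interval matrices and sign patterns. In [4], [5] they treated the exact dependence on the rates through positivity of polynomials, and [4] proposes a common linear Lyapunov function for the open loop when the rates vary. The closed-loop theorem underlying these works is that of [1], which requires constant rates. Stability of networks in Markovian environments, or coupled to bounded species, is studied in [6]–[8], and boundedness of deterministic antithetic loops in [9]. The linear Lyapunov functions commonly used for stochastic networks are not available here. The closed loop has infinitely many states in which every possible reaction increases the number of molecules.

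The objective of this paper is to replace the robustness theorem of [3] by exact conditions that allow the rates to fluctuate. Our main result, Theorem III.6, applies when the uncertainties of different reactants are independent, as in any box of rates. It states that an adversary who observes the process and changes the rates at will can defeat the controller only if some constant rate vector already does. The conditions are stated on the actual rates, so conversion reactions cause no conservatism. The set-point bound is sharp, and irreducibility is not needed. Theorem III.10 removes the independence assumption for rates that depend on time only. There, the set-point must exceed a time average of the basal output.

Several ingredients come from earlier work. The integrator variable and the vectors $v,w$ used below appear in [1]. Lemma III.1 is the policy improvement argument [10], in a form familiar for product families of positive systems [11], [12]. The contraction step in Lemma III.4 is that of Hairer and Mattingly [13]. The main new step is Lemma III.3, which builds one closed-loop Lyapunov function valid for all rates at once.

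**Outline.** Section II describes the model and recalls the theorem of [3]. Section III contains the robust results and Section IV their structural counterpart. Examples are given in Section V.

**Notations.** Inequalities between vectors or matrices are componentwise. We write $|\cdot|$ for the 1-norm and its induced norm, $e_i$ for the basis vectors, $\mathbf 1$ for the vector of ones and $\mathbb I$ for an indicator. The letter $C$ denotes a constant that may change between occurrences.

## II. Preliminaries

### A. Reaction networks

The open-loop network has species $\boldsymbol X_1,\dots,\boldsymbol X_d$ and $K$ reactions. Reaction $m$ has a reactant $j(m)\in\{0,\dots,d\}$, where $0$ stands for no reactant. Its stoichiometric vector $\zeta_m\in\mathbb Z^d$ satisfies $\zeta_m\ge-e_{j(m)}$ and its propensity is $\rho_mx_{j(m)}$, with the conventions $e_0=0$ and $x_0=1$. The *characteristic matrix* and the *offset vector* are

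$$A(\rho)=\sum_{j(m)\ge1}\rho_m\zeta_me_{j(m)}^\top,\qquad b(\rho)=\sum_{j(m)=0}\rho_m\zeta_m\ge0 .$$

The matrix $A(\rho)$ is Metzler. We use the following standard facts [14]. A Metzler matrix $A$ is Hurwitz stable if and only if $v^\top A<0$ for some $v>0$. In that case $-A^{-1}\ge0$, and its $(i,j)$ entry is positive exactly when there is a path, possibly of length zero, from $j$ to $i$ in the graph of $A$. This graph has an edge $j\to i$ when $i\ne j$ and $A_{ij}>0$.

For Hurwitz stable $A(\rho)$, put $N(\rho)=-A(\rho)^{-1}$. Given a controlled species $\boldsymbol X_\ell$, the *static gain* and the *basal output* are

$$g(\rho)=e_\ell^\top N(\rho)e_1,\qquad\beta(\rho)=e_\ell^\top N(\rho)b(\rho).$$

The rates lie in a nonempty compact set $\mathcal P\subset\mathbb R^K_{\ge0}$.

**Definition II.1.** The set $\mathcal P$ is *separable* if $\mathcal P=\mathcal P_0\times\dots\times\mathcal P_d$, where $\mathcal P_j$ is the set of possible rates of the reactions with reactant $j$.

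Every box $[\rho^-,\rho^+]$ is separable, and so is every singleton.

### B. Antithetic integral control

The controller consists of the reference, measurement, comparison and actuation reactions

$$\emptyset\xrightarrow{\ \mu\ }\boldsymbol Z_1,\qquad\emptyset\xrightarrow{\ \theta X_\ell\ }\boldsymbol Z_2,\qquad\boldsymbol Z_1+\boldsymbol Z_2\xrightarrow{\ \eta\ }\emptyset,\qquad\emptyset\xrightarrow{\ kZ_1\ }\boldsymbol X_1 .$$

The numbers $\mu,\theta>0$ are fixed and define the set-point $r=\mu/\theta$. All other parameters may fluctuate:

$$\sigma=(\rho,k,\eta)\in\Sigma:=\mathcal P\times[k^-,k^+]\times[\eta^-,\eta^+],\qquad k^-,\eta^->0 .$$

The closed-loop state is $y=(x,z_1,z_2)\in\mathbb Z_{\ge0}^{d+2}$, and $\mathbb A_\sigma$ is the generator with parameter $\sigma$. The integrator variable $D=(z_1-z_2)/\theta$ satisfies

$$\mathbb A_\sigma D=r-x_\ell.\tag{1}$$

**Definition II.2.** A *policy* is a predictable $\Sigma$-valued process $\sigma(t)$ on a filtered probability space carrying the closed-loop process $Y=(X,Z_1,Z_2)$. Reactions fire one at a time, with intensities equal to their propensities at $\sigma(t)$ and $Y(t-)$. The policy is *Markov* if it is a Borel function $\sigma(t,Y(t-))$. It is a *signal* if this function depends on $t$ only.

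We write $\mathbb E_{s,y}$ for the expectation when $Y$ starts from $y$ at time $s\ge0$. Markov policies include nonlinear kinetics. Indeed, any propensity between $\rho_m^-x_{j(m)}$ and $\rho_m^+x_{j(m)}$, such as a bounded Hill-type production rate, is of this form.

The reactions that increase $|y|$ have bounded jumps and propensities $O(1+|y|)$. By Dynkin's formula and Gronwall's lemma, $Y$ is therefore nonexplosive under every policy, and its moments are locally bounded in time. Under a signal, with $A(t)=A(\rho(t))$ and $b(t)=b(\rho(t))$, we have almost everywhere

$$\tfrac{d}{dt}\mathbb E[X]=A(t)\mathbb E[X]+b(t)+k(t)e_1\mathbb E[Z_1].\tag{2}$$

### C. The known result and the properties sought

For constant parameters, the following properties are considered in [3]. We require them from every initial state.

- **P1.** The law of $Y(t)$ converges to a unique stationary distribution.
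- **P2.** $\mathbb E[X_\ell(t)]\to r$.
- **P3.** $\mathbb E[X(t)X(t)^\top]$ is bounded and converges to a limit independent of the initial state.

Suppose that $A^-\le A(\rho)\le A^+$ and $b(\rho)\le b^+$ on $\mathcal P$, with $A^\pm$ Metzler. The interval theorem of [3] gives P1–P3 for constant parameters under three hypotheses. First, the closed loop is irreducible. Second, there are $v_+>0$ and $w_-\ge0$ with

$$v_+^\top A^+<0,\qquad w_-^\top e_1>0,\qquad w_-^\top A^-+e_\ell^\top=0.\tag{3}$$

Third, $r$ satisfies one inequality for each matrix in the interval. The inequality for $A^+$ is

$$r>\frac{v^\top b^+}{c\,v_\ell}\quad\text{for some }c>0,\ v>0\text{ with }v^\top(A^++cI)\le0.\tag{4}$$

We aim at the following stronger properties of a family of policies. The constants $a,c,C,\gamma>0$ must be common to the whole family, to all states and to all $t\ge s\ge0$.

- **R1 (moments).** $\mathbb E_{s,y}\,e^{a|Y(t)|}\le C\big(1+e^{c|y|-\gamma(t-s)}\big)$.
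- **R2 (average tracking).** $\big|\mathbb E_{s,y}\int_s^t(X_\ell-r)\,du\big|\le C(1+|y|)$, and $t^{-1}\int_s^tX_\ell\,du\to r$ almost surely.
- **R3 (forgetting).** For Markov policies and $|f|\le e^{a|\cdot|}$,
$$|\mathbb E_{s,y}f(Y(t))-\mathbb E_{s,y'}f(Y(t))|\le Ce^{-\gamma(t-s)}\big(e^{c|y|}+e^{c|y'|}\big).$$
- **R4 (extrinsic noise).** Let $\sigma(t)=F(\xi(t),Y(t-))$, where $F$ is measurable and $\xi$ is a stationary measurable process. Suppose that, given the path of $\xi$, $Y$ follows the resulting Markov policy. Then $|\mathbb E_{0,y}X_\ell(t)-r|\le Ce^{c|y|-\gamma t}$.
- **R5 (drifting rates).** For Markov policies, with $\omega(s,t)=\sup_{y'}|\sigma(s,y')-\sigma(t,y')|$,
$$|\mathbb E_{0,y}X_\ell(t)-r|\le Ce^{c|y|-\gamma t}+C\int_0^te^{-\gamma(t-s)}\omega(s,t)\,ds .$$

By R5, rates that are $L$-Lipschitz in time give an asymptotic error of at most $CL/\gamma^2$. The error vanishes if their speed tends to zero, even when the rates do not converge.

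## III. Robust ergodicity under fluctuating rates

### A. Preliminaries

The first lemma is the only place where separability is used in an essential way.

**Lemma III.1.** *Let $\mathcal P$ be separable and let $A(\rho)$ be Hurwitz stable on $\mathcal P$. For $h\in\mathbb R^d$, put $u_h(\rho)^\top=h^\top N(\rho)$. Then there are $\overline\rho,\underline\rho\in\mathcal P$ such that $\overline u_h=u_h(\overline\rho)$ and $\underline u_h=u_h(\underline\rho)$ satisfy*

$$\overline u_h^\top A(\rho)+h^\top\le0\le\underline u_h^\top A(\rho)+h^\top\qquad\text{for all }\rho\in\mathcal P.$$

*Proof.* Let $\overline\rho$ maximize the continuous function $u_h(\rho)^\top\mathbf 1$. Fix $\rho\in\mathcal P$ and $j\ge1$, and let $\delta$ be the $j$th entry of $\overline u_h^\top A(\rho)+h^\top$. Let $\rho'\in\mathcal P$ be $\overline\rho$ with its $j$th block replaced by that of $\rho$. Only column $j$ of $A$ changes, so $\overline u_h^\top A(\rho')+h^\top=\delta e_j^\top$. Multiplying by $N(\rho')\mathbf 1$ gives

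$$u_h(\rho')^\top\mathbf 1-\overline u_h^\top\mathbf 1=\delta\,e_j^\top N(\rho')\mathbf 1 .$$

The left side is nonpositive and $e_j^\top N(\rho')\mathbf 1>0$, so $\delta\le0$. For a minimizer $\underline\rho$, the same argument gives $\delta\ge0$. ∎

We allow the vectors that certify stability to depend on time, as this is needed in Section III-C.

**Definition III.2.** Let $\varepsilon\in(0,1]$. An *$\varepsilon$-certificate* for a policy consists of deterministic functions $v(t),w(t)\in\mathbb R^d_{\ge0}$ and $p(t)\ge0$, with norms and Lipschitz constants at most $1/\varepsilon$, such that $v\ge\varepsilon\mathbf 1$, $w_1\ge\varepsilon$ and

$$\begin{aligned}\dot v^\top+v^\top A(\rho)+e_\ell^\top&\le-\varepsilon\mathbf 1^\top,\\ \dot p+v^\top b(\rho)-r&\le-\varepsilon,\\ \dot w^\top+w^\top A(\rho)+e_\ell^\top&\ge0.\end{aligned}\tag{5}$$

These inequalities must hold for almost every $t$ and for every $\rho$ that the policy can select at time $t$, in any state.

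In the next two lemmas, the constants depend on the policy and its certificate only through $\varepsilon$. We write $\mathcal L=\partial_t+\mathbb A_\sigma$, where $\sigma$ is any value that the policy can select at time $t$, and

$$Q=1+|x|+z_1+z_1z_2 .$$

**Lemma III.3.** *Given an $\varepsilon$-certificate, there are constants $c_1,c_2,\alpha_0>0$ and a function $V(t,y)$ with uniformly bounded jumps such that $c_1|y|\le V\le c_2(1+|y|)$. Moreover, for each $\alpha\in(0,\alpha_0]$ there are $\lambda,B>0$ for which $W=e^{\alpha V}$ satisfies*

$$\mathcal LW\le-\lambda W+\lambda B,\qquad\mathbb E_{s,y}W(t,Y(t))\le e^{-\lambda(t-s)}W(s,y)+B.\tag{6}$$

*Proof.* Set

$$H=\frac{k^+}{\varepsilon}+2,\quad\kappa=\frac{\varepsilon}{4\mu},\quad\delta=\varepsilon^2\min\Big\{\frac14,\frac1{8\theta H}\Big\},\quad M=\max\Big\{2,\frac{H}{\delta k^-\varepsilon}\Big\},$$

and define $U_1=v^\top x+p-D$ and $U_2=D-\delta w^\top x$. From (1), (5) and $\delta\le1$,

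$$\mathcal LU_1\le-\varepsilon(1+|x|)+(H-2)z_1,\qquad\mathcal LU_2\le r-\delta k^-\varepsilon z_1.\tag{7}$$

The term $(H-2)z_1$ has to be compensated. We use $U_2$ for this where $U_2$ is large, and the comparison reaction or the decay of $x$ elsewhere.

For $R>0$, let $\phi(u)=\int_0^u\min\{1,s^+/R\}\,ds$, where $s^+=\max\{s,0\}$. Define

$$V=U_1+M\phi(U_2)+\kappa z_1+R .$$

This function has bounded jumps and at most linear growth. Since $\phi\ge0$, $\phi(u)\ge u^+-R/2$ and $\delta w^\top x\le\varepsilon|x|/4$, we have $M\phi(U_2)\ge2D^+-\varepsilon|x|/2-R$. Hence

$$V\ge\tfrac\varepsilon2|x|+|D|+\kappa z_1\ge c_1|y| .$$

We now estimate the drift. The comparison reaction leaves $U_2$ unchanged. The other reactions change it by bounded amounts and have total propensity $O(1+|x|+z_1)$. Also $\phi'$ is $(1/R)$-Lipschitz and

$$\mathbb I_{\{U_2\ge R\}}\le\phi'(U_2)\le z_1/(\theta R).$$

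Taylor's formula and (7) therefore give

$$\mathcal L\phi(U_2)\le-\delta k^-\varepsilon z_1\mathbb I_{\{U_2\ge R\}}+\frac{B_0}{R}(1+|x|+z_1),$$

where $B_0>0$ does not depend on $R$. Choose $R=4MB_0/\varepsilon$. As $\mathcal Lz_1=\mu-\eta z_1z_2$, we obtain

$$\mathcal LV\le-\tfrac\varepsilon2(1+|x|)-z_1-\kappa\eta^-z_1z_2+Hz_1\mathbb I_{\{U_2<R\}}\le-c_3Q+\Xi,$$

where $c_3=\min\{\varepsilon/4,\kappa\eta^-/2\}$ and

$$\Xi=Hz_1\mathbb I_{\{U_2<R\}}-\tfrac\varepsilon4|x|-\tfrac{\kappa\eta^-}{2}z_1z_2 .$$

Suppose that $\Xi>0$. Then $U_2<R$, $z_2<2H/(\kappa\eta^-)$ and $|x|<4Hz_1/\varepsilon$. By the choice of $\delta$,

$$z_1<z_2+\theta R+\theta\delta w^\top x\le z_2+\theta R+\frac{\varepsilon|x|}{8H}\le z_2+\theta R+\frac{z_1}2 .$$

This bounds $z_1$, and hence $|x|$. Thus $\Xi\le0$ outside a finite set that does not depend on $t$ or $\sigma$.

Finally, let $J$ bound the jumps of $V$ and let $\Lambda Q$ bound the total propensity. Put $\alpha_0=\min\{1/J,\ c_3/(2J^2\Lambda)\}$. Using $e^u-1\le u+u^2$ for $|u|\le1$, we get for $\alpha\le\alpha_0$

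$$\mathcal LW\le\alpha W(\mathcal LV+\alpha J^2\Lambda Q)\le\alpha W(-c_3/2+\Xi).$$

This proves the first inequality in (6) with $\lambda=\alpha c_3/2$. The second follows from Dynkin's formula for $e^{\lambda t}W$, stopped at $\tau_n=\inf\{t\ge s:|Y(t)|\ge n\}$, and Fatou's lemma. ∎

The next lemma replaces the irreducibility assumption. It allows open-loop rates to vanish.

**Lemma III.4.** *Consider a Markov policy with an $\varepsilon$-certificate, and let $W$ be as in Lemma III.3. There are $C,\gamma>0$ such that, whenever $|f|\le W(t,\cdot)$,*

$$|\mathbb E_{s,y}f(Y(t))-\mathbb E_{s,y'}f(Y(t))|\le Ce^{-\gamma(t-s)}\big(W(s,y)+W(s,y')\big).\tag{8}$$

*Proof.* Choose an integer $n\ge1$ such that $W(s,y)\le8B$ implies $|y|\le n$. Choose $T\ge2n/\varepsilon^2+2$ with $e^{-\lambda T}\le1/4$. We first find $q>0$ such that

$$\mathbb P_{s,y}\big(Y(s+T)=(0,n,0)\big)\ge q\qquad\text{for all }s\ge0,\ |y|\le n.\tag{9}$$

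Let $y=(x,z_1,z_2)$. Let $\hat X$ start from $x$ at time $s$ and evolve by the first-order open-loop reactions alone, with the policy evaluated at $(t,\hat X(t-),z_1,z_2)$. By (5), the drift of $v(t)^\top\hat X$ is at most $-\varepsilon|\hat X|$. Hence

$$\mathbb E\int_s^\infty|\hat X|\,dt\le n/\varepsilon^2 .$$

With probability at least $1/2$, the integral is at most $2n/\varepsilon^2$. On this event $\hat X(s+T-1)=0$, because $0$ is absorbing and $|\hat X|\ge1$ before absorption.

The process $Y$, killed when an omitted reaction first fires, is $(\hat X,z_1,z_2)$ killed at a rate equal to the total propensity of the omitted reactions. This rate is at most $C_n+\theta|\hat X|$ for a constant $C_n$. Therefore

$$\mathbb P_{s,y}\big(Y(s+T-1)=(0,z_1,z_2)\big)\ge\tfrac12\exp(-C_nT-2\theta n/\varepsilon^2).$$

From $(0,z_1,z_2)$, the state $(0,n,0)$ is reached by $n-z_1+z_2$ reference reactions followed by $z_2$ comparison reactions. These are at most $3n$ jumps, each of propensity at least $\lambda_0=\min\{1,\mu,\eta^-\}$. The total propensity along the path is at most a constant $C_n'$. Exactly these jumps occur in the last unit of time with probability at least $e^{-C_n'}\lambda_0^{3n}/(3n)!$. This proves (9).

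Following [13], put $\nu=q/(2B)$ and

$$d_t(y,y')=\mathbb I_{\{y\ne y'\}}\big(2+\nu W(t,y)+\nu W(t,y')\big).$$

Take $y\ne y'$ and let $S=W(s,y)+W(s,y')$. Couple the two laws at time $s+T$ maximally. By (6), the mean of $d_{s+T}$ is at most

$$2\,\mathbb P(\text{the two states differ})+\nu S/4+q .$$

If $S\le8B$, then (9) bounds this by $2-q+\nu S/4\le(1-q/2)\,d_s(y,y')$. If $S>8B$, then $\nu S>4q$, and it is at most $2+\nu S/2\le\frac{1+q}{1+2q}\,d_s(y,y')$. Thus each step of length $T$ contracts Lipschitz constants, measured with the $d_t$, by a fixed factor $\chi<1$.

Let $i=\lfloor(t-s)/T\rfloor$. By (6) and $W\ge1$, the function $y\mapsto\mathbb E_{s+iT,y}f(Y(t))$ is bounded in modulus by $(1+B)W(s+iT,\cdot)$. Its Lipschitz constant for $d_{s+iT}$ is therefore at most $(1+B)/\nu$. Applying the contraction $i$ times and using $d_s\le(1+\nu)S$ yields (8). ∎

**Lemma III.5.** *If every policy in a family has an $\varepsilon$-certificate, with the same $\varepsilon$, then the family satisfies R1–R3.*

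*Proof.* R1 and R3 follow from (6), (8) and the bounds on $V$. By R1 and Jensen's inequality, $\mathbb E_{s,y}|Y(t)|\le C(1+|y|)$. By (1),

$$\mathcal M(t)=D(t)-D(s)+\int_s^t(X_\ell-r)\,du$$

is a martingale. Taking expectations gives the first part of R2.

Moreover, $\mathbb E\mathcal M(t)^2=\theta^{-2}\,\mathbb E\int_s^t(\mu+\theta X_\ell)\,du=O(t)$. Doob's inequality on dyadic intervals and the Borel–Cantelli lemma give $\mathcal M(t)/t\to0$ almost surely. Since $\sup_t\mathbb E D(t)^2<\infty$, we also have $D(n)/n\to0$ almost surely along the integers. The second part of R2 follows along the integers, and then for all $t$ because $\int_s^tX_\ell\,du$ is nondecreasing. ∎

### B. Main result

**Theorem III.6.** *Consider a unimolecular network whose compact rate set $\mathcal P$ is separable. Then the following statements are equivalent:*

*(a) P1–P3 hold for every constant parameter $\sigma\in\Sigma$.*

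*(b) For every $\rho\in\mathcal P$, the matrix $A(\rho)$ is Hurwitz stable, $g(\rho)>0$ and $\beta(\rho)<r$.*

*(c) There exist $v\in\mathbb R^d_{>0}$ and $w\in\mathbb R^d_{\ge0}$, with $w_1>0$, such that for all $\rho\in\mathcal P$*

$$v^\top A(\rho)+e_\ell^\top<0,\qquad v^\top b(\rho)<r,\qquad w^\top A(\rho)+e_\ell^\top\ge0.\tag{10}$$

*(d) The family of all $\Sigma$-valued policies satisfies R1–R5.*

*Moreover, (c) implies (d) for every compact $\mathcal P$, separable or not.*

*Proof.* **(a) implies (b).** Fix $\sigma$. By (2), $\mathbb E[X(t)]\ge e^{At}x$. By P3, $\limsup_t|e^{At}x|$ is then bounded independently of $x\in\mathbb Z^d_{\ge0}$. Scaling $x$ shows that $e^{At}\to0$, so $A$ is Hurwitz stable.

Suppose that $g=0$. The set $\mathcal U$ of nodes from which $\ell$ can be reached in the graph of $A$ then excludes $1$. Any reaction of positive rate that changes a species in $\mathcal U$ has its reactant in $\mathcal U\cup\{0\}$. Hence $X_\ell$ and the number of measurement reactions are jointly independent of the Poisson process $\Pi$ that counts reference reactions. For every integer $n$,

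$$\mathbb P(Z_1(t)-Z_2(t)=n)\le\max_i\mathbb P(\Pi(t)=i)\to0,$$

which contradicts P1. Thus $g>0$.

The stationary distribution gives positive mass to $\{z_1\ge1\}$, since the reference reaction can fire in every state. So $\liminf_t\mathbb E[Z_1(t)]>0$. Variation of constants in (2), together with P2, gives

$$r\ge\beta+kg\liminf_t\mathbb E[Z_1(t)]>\beta .$$

**(b) implies (c).** In the notation of Lemma III.1, take $w=\underline u_{e_\ell}$ and $v=\overline u_{e_\ell}+\varepsilon\overline u_{\mathbf 1}$ with $\varepsilon>0$. Then $w\ge0$, $v>0$, and $w_1>0$ because it is a value of $g$. The first and third inequalities in (10) follow from the lemma.

The vector $b$ depends only on block $0$ of $\rho$, and $A$ only on the other blocks. Hence, for each $\rho$, the number $\overline u_{e_\ell}^\top b(\rho)$ is a value of $\beta$ on $\mathcal P$. Since $\max_{\mathcal P}\beta<r$, the second inequality holds for small $\varepsilon$.

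**(c) implies (d).** By compactness of $\mathcal P$, the constant functions $v$, $w$ and $p=0$ form an $\varepsilon$-certificate for all policies when $\varepsilon$ is small. Lemma III.5 gives R1–R3. Take $W=e^{\alpha_0V/2}$. This function does not depend on $t$, and both $W$ and $W^2$ satisfy inequalities of the form (6).

To prove R4, let $P^\xi_{s,t}$ be the transition operators given $\xi$, and let $m(t)=\mathbb E_{0,y}X_\ell(t)$. Stationarity gives, for $u\ge0$,

$$m(t)=\mathbb E\big[P^\xi_{u,u+t}x_\ell(y)\big],\qquad m(t+u)=\mathbb E\big[P^\xi_{0,u}P^\xi_{u,u+t}x_\ell(y)\big].$$

We have $x_\ell\le CW$, and the constants in (6) and (8) do not depend on $\xi$. Therefore $|m(t+u)-m(t)|\le Ce^{-\gamma t}W(y)$. So $m$ converges, and its limit is $r$ by R2. Letting $u\to\infty$ gives

$$|\mathbb E_{0,y}X_\ell(t)-r|\le Ce^{-\gamma t}W(y).\tag{11}$$

To prove R5, fix $t$. Let $\overline{\mathbb A}$ be the generator of the time-homogeneous policy $y\mapsto\sigma(t,y)$. Let $f_u(y)$ be the mean of $X_\ell(u)-r$ under that policy, started from $y$. The backward equation gives $\partial_uf_u=\overline{\mathbb A}f_u$, and (11) with constant $\xi$ gives $|f_u|\le Ce^{-\gamma u}W$. A jump changes $W$ by a bounded factor, and $Q\le CW$. Hence

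$$\big|(\partial_s+\mathbb A_{\sigma(s,\cdot)})f_{t-s}\big|=\big|(\mathbb A_{\sigma(s,\cdot)}-\overline{\mathbb A})f_{t-s}\big|\le C\omega(s,t)e^{-\gamma(t-s)}W^2 .$$

Apply Dynkin's formula to $f_{t-s}(Y(s))$ on $[0,t\wedge\tau_n]$. The drift inequality for $W^2$ bounds $\mathbb EW^2(Y(t\wedge\tau_n))$ uniformly in $n$, so the terminal values are uniformly integrable. Letting $n\to\infty$ gives

$$|\mathbb E_{0,y}X_\ell(t)-r|\le|f_t(y)|+C\int_0^t\omega(s,t)e^{-\gamma(t-s)}\,\mathbb E_{0,y}W^2(Y(s))\,ds .$$

After decreasing $\gamma$ if necessary, $\mathbb E_{0,y}W^2(Y(s))\le e^{-\gamma s}W^2(y)+C$. As $\omega$ is bounded, the terms depending on $y$ sum to at most $C(1+t)e^{-\gamma t}W^2(y)$. Halving $\gamma$ gives R5. Separability was not used in this implication.

**(d) implies (a).** Let $P_t$ be the semigroup for a constant parameter. For $|f|\le1$, R3 gives

$$|P_{t+u}f(y)-P_tf(y)|\le\mathbb E_{0,y}\min\big\{2,\ Ce^{-\gamma t}(e^{c|y|}+e^{c|Y(u)|})\big\}.$$

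The laws of $Y(u)$ are tight by R1, so the right side tends to $0$ uniformly in $u$. The law of $Y(t)$ thus converges in total variation. Its limit is stationary and, by R3, independent of $y$. By R1, all polynomial moments are bounded and converge. R2 identifies the limit of $\mathbb E[X_\ell(t)]$ as $r$. ∎

Conditions (b) and (c) do not involve $k^\pm$ or $\eta^\pm$, although the constants in R1–R5 do. For a box $\mathcal P=[\rho^-,\rho^+]$, condition (c) is the linear program

$$\begin{array}{rll}\text{Find}&v>0,\ w\ge0,\ \overline s,\underline s\in\mathbb R^K&\\ \text{s.t.}&w_1>0,\quad\sum_{j(m)=0}\overline s_m<r,&\\ &\overline s_m\ge\rho_m^\pm v^\top\zeta_m,\quad\underline s_m\le\rho_m^\pm w^\top\zeta_m,&m=1,\dots,K,\\ &\sum_{j(m)=j}\overline s_m<-\mathbb I_{\{j=\ell\}}\le\sum_{j(m)=j}\underline s_m,&j=1,\dots,d,\end{array}\tag{12}$$

where the constraints are imposed for both signs. It has $2d+2K$ variables and $O(d+K)$ constraints, and requires no enumeration of the vertices of the box. If it is feasible for some $r$, then it is feasible exactly for $r>\max_{\mathcal P}\beta$.

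In the interval setting of [3], we obtain the following.

**Corollary III.7.** *Let $\mathcal P$ be compact, with $A^-\le A(\rho)\le A^+$ and $b(\rho)\le b^+$ on $\mathcal P$, and assume (3). Then R1–R5 hold for all policies provided that*

$$r>\beta^+:=-e_\ell^\top(A^+)^{-1}b^+ .$$

*This inequality follows from (4). It is necessary if $(A^+,b^+)=(A(\rho),b(\rho))$ for some $\rho\in\mathcal P$.*

*Proof.* Let $N^+=-(A^+)^{-1}$. The vectors $w=w_-$ and $v^\top=(e_\ell+\varepsilon\mathbf 1)^\top N^+$ satisfy (10) for small $\varepsilon>0$. If instead $v$ and $c$ are as in (4), then $cv^\top N^+\le v^\top$, and so $v_\ell\beta^+\le v^\top N^+b^+\le v^\top b^+/c$. Necessity follows from Theorem III.6 applied to the singleton $\{\rho\}$. ∎

**Remark III.8.** Some bimolecular reactions can be included, as in [1], [4]. Assume (c), and add finitely many open-loop reactions, with arbitrary state-dependent propensities, whose stoichiometric vectors $\zeta\ne0$ satisfy $v^\top\zeta\le0\le w^\top\zeta$. They increase neither $V$ nor $v^\top x$, and they cannot fire at $x=0$. Hence (6) still holds and excludes explosion. The proof of Lemma III.4 is unchanged once these reactions are included in $\hat X$. Thus R1–R3 persist.

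### C. Rates coupled across reactants

Without separability, (a) and (b) remain equivalent, by Theorem III.6 applied to singletons. However, they no longer imply (d), as Example 3 shows. They also become hard to check. A related hardness result for polytopes of matrices is given in [15].

**Proposition III.9.** *Deciding statement (b) of Theorem III.6 is coNP-hard when $\mathcal P$ is a box in which some rates are constrained to be equal.*

*Proof.* Take a simple graph with edge set $E$, and give each vertex $i$ a parameter $u_i\in[1,2]$. Let $\ell=1$ and let $\boldsymbol X_1$ degrade at rate $1$. For each ordered pair $(i,j)$ of adjacent vertices, add a species that is produced at rate $u_i$, degrades at rate $u_j$, and catalyzes the production of $\boldsymbol X_1$ at rate $1$. Then $A$ is triangular and Hurwitz stable, $g=1$, and

$$\beta=\sum_{\{i,j\}\in E}\Big(\frac{u_i}{u_j}+\frac{u_j}{u_i}\Big).$$

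This is convex in each $u_i$, so its maximum is attained with all $u_i\in\{1,2\}$. The maximum equals $2|E|$ plus half the size of a maximum cut. For $r=2|E|+n/2$, statement (b) therefore fails exactly when the graph has a cut of size at least $n$. Deciding this is NP-complete [16]. ∎

An exact condition is nevertheless available for signals. For a signal, let $\Phi(t,s)\ge0$ be the transition matrix of $\dot x=A(t)x$. When the integral converges, put

$$w(s)^\top=\int_s^\infty e_\ell^\top\Phi(t,s)\,dt.\tag{13}$$

**Theorem III.10.** *Consider a unimolecular network with any compact rate set $\mathcal P$, and let $\mathcal F$ be any family of $\Sigma$-valued signals. Then the following statements are equivalent:*

*(a) The family $\mathcal F$ satisfies R1.*

*(b) There are $C,\lambda,T,\varepsilon>0$ such that, for every signal in $\mathcal F$ and all $t\ge s\ge0$,*

$$|\Phi(t,s)|\le Ce^{-\lambda(t-s)},\qquad w_1(s)\ge\varepsilon,\qquad\frac1T\int_s^{s+T}w(u)^\top b(u)\,du\le r-\varepsilon.\tag{14}$$

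*(c) The family $\mathcal F$ satisfies R1–R3.*

*Proof.* Clearly (c) implies (a). Fix $a_0>0$ with $A_{jj}(\rho)\ge-a_0$ for all $j$ and $\rho\in\mathcal P$. All bounds below are uniform over $\mathcal F$.

**(b) implies (c).** Let $h(s)^\top=\int_s^\infty\mathbf 1^\top\Phi(t,s)\,dt$. The functions $w$ and $h$ are bounded and Lipschitz, and almost everywhere

$$\dot w^\top+w^\top A+e_\ell^\top=0,\qquad\dot h^\top+h^\top A+\mathbf 1^\top=0.\tag{15}$$

Since $\Phi_{jj}(t,s)\ge e^{-a_0(t-s)}$, we have $h\ge\mathbf 1/a_0$. Choose $\varepsilon'>0$ with $\varepsilon'(1+\sup h^\top b)\le\varepsilon$, and set

$$v=w+\varepsilon'h,\qquad\psi=v^\top b-r+\varepsilon',\qquad p(s)=\sup_{t\ge s}\int_s^t\psi\,du .$$

The integral of $\psi$ over any interval of length $T$ is nonpositive, so $0\le p\le T\sup|\psi|$. The function $p$ is Lipschitz with constant at most $2\sup|\psi|$. The inequality $p(s)\ge\int_s^t\psi\,du+p(t)$ gives $\dot p\le-\psi$ almost everywhere. Thus $(v,w,p)$ is an $\varepsilon''$-certificate for some $\varepsilon''>0$ common to $\mathcal F$, and Lemma III.5 applies.

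**(a) implies (b).** By R1 and Jensen's inequality, there is $C_1>0$ such that

$$\mathbb E_{s,y}|Y(t)|\le C_1\qquad\text{whenever }t-s\ge c|y|/\gamma.\tag{16}$$

Start from $(ne_j,0,0)$ with $n\ge2C_1$. By (2), $\mathbb E[X(t)]\ge n\Phi(t,s)e_j$. Hence $|\Phi(s+cn/\gamma,s)|\le1/2$ for all $s$. Since $A(t)$ is bounded, the first inequality in (14) follows.

Consequently $w$ is well defined and bounded, and satisfies (15). Put $U=w^\top X-D$. Equations (1), (2) and (15) give

$$\mathbb E_{s,y}U(t)-U(s)=\int_s^t\big(w^\top b-r+kw_1\mathbb E_{s,y}[Z_1]\big)\,du.\tag{17}$$

Under the condition in (16), $|\mathbb E_{s,y}U(t)|$ is at most a constant $C_2$. Start from $(0,0,n)$ with $n\ge\theta(C_2+1)$, and set $T=cn/\gamma$. Then $U(s)=n/\theta$, and (17) gives

$$\int_s^{s+T}(w^\top b-r)\,du\le-1\qquad\text{for all }s .$$

This is the third inequality in (14).

Finally, start from $y=0$, so that (16) holds at all times, and fix an integer $i\ge C_2+1$. On $[s,s+iT]$, equation (17) yields

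$$-C_2\le-i+k^+C_1\int_s^{s+iT}w_1\,du .$$

The integral is therefore at least $1/(k^+C_1)$. By (15), $\dot w_1\le a_0w_1$, so it is also at most $iTe^{a_0iT}w_1(s)$. This bounds $w_1(s)$ away from zero. ∎

**Remark III.11.** For a single $T$-periodic signal, (14) amounts to three conditions:

1. The matrix $\Phi(T,0)$ has spectral radius less than $1$.
2. The graph of $\int_0^TA(t)\,dt$ has a path from $1$ to $\ell$.
3. $r>T^{-1}\int_0^Tm_\ell(t)\,dt$, where $m$ is the periodic solution of $\dot m=Am+b$.

Indeed, under the first condition $w$ is continuous and periodic. The Peano–Baker series of the nonnegative matrix $A(t)+a_0I$ shows that $w_1>0$ exactly under the second. The third follows by integrating $\frac d{dt}(w^\top m)=w^\top b-m_\ell$ over a period. The frozen networks need not be stable or output controllable.

## IV. Structural ergodicity under fluctuating rates

We now suppose that only the reactions are known, and that their rates stay between unknown positive bounds. Let $\mathcal G$ be the graph on $\{0,\dots,d\}$ with an edge $j\to i$, $i\ne j$, when some reaction with reactant $j$ has $\boldsymbol X_i$ among its products. A *component* is a strongly connected component of $\mathcal G$ contained in $\{1,\dots,d\}$. For a reaction $m$ with its reactant in the component $\mathcal C$, put

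$$\Delta_m=\sum_{i\in\mathcal C}\zeta_{m,i}\ge-1 .$$

Unlike the sign-pattern condition of [3], the condition below allows cycles. Algebraic tests for structural Hurwitz stability are given in [4, Thm. 13]. The new point here is the closed-loop conclusion for all policies.

**Theorem IV.1.** *For a unimolecular network, the following statements are equivalent:*

*(a) For every compact $\mathcal P\subset\mathbb R^K_{>0}$ and all sufficiently large $r$, the family of all policies satisfies R1–R5.*

*(b) Every first-order reaction has $\Delta_m\le0$, every component contains the reactant of a reaction with $\Delta_m=-1$, and $\mathcal G$ has a path from $1$ to $\ell$.*

*Moreover, when these statements hold, every $r>0$ is admissible in (a) if and only if $\mathcal G$ has no path from $0$ to $\ell$.*

*Proof.* For $\rho>0$, the matrix $A(\rho)$ is block triangular up to a permutation, with irreducible diagonal blocks $A_{\mathcal C}$. Let $\lambda_{\mathcal C}$ be the Perron eigenvalue of $A_{\mathcal C}$, with right eigenvector $u>0$ normalized by $|u|=1$. Then

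$$\lambda_{\mathcal C}=\mathbf 1^\top A_{\mathcal C}u=\sum_{j(m)\in\mathcal C}\rho_m\Delta_mu_{j(m)} .$$

The first two conditions in (b) make this negative.

Conversely, suppose that $\Delta_m>0$ for some reaction with reactant in $\mathcal C$. Reactions with $\Delta_m=-1$ create no edge inside their component. Setting their rates to zero therefore keeps $A_{\mathcal C}$ irreducible, and it gives $\lambda_{\mathcal C}>0$. This persists for small positive rates. If instead all $\Delta_m$ vanish on $\mathcal C$, then $\lambda_{\mathcal C}=0$.

Hence (b) holds if and only if $A(\rho)$ is Hurwitz stable with $g(\rho)>0$ for all $\rho>0$. Theorem III.6 applied to singletons shows that (a) implies (b). For the converse, apply it to a box in $\mathbb R^K_{>0}$ containing $\mathcal P$, on which $\beta$ is bounded. The last assertion follows in the same way, since for $\rho>0$ we have $\beta(\rho)=0$ exactly when there is no path from $0$ to $\ell$. ∎

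## V. Examples

**Example 1.** Consider the switch studied in [3], with $\ell=2$. The two species are produced with propensities $f_1+k_{21}x_2$ and $f_2+k_{12}x_1$, and degrade at rates $\gamma_1$ and $\gamma_2$. Take

$$\gamma_1\in[1,2],\quad\gamma_2\in[3,4],\quad k_{12}\in[1,2],\quad k_{21},f_1,f_2\in[0,1].$$

Then (3) is feasible and

$$A^+=\begin{bmatrix}-1&1\\2&-3\end{bmatrix},\qquad b^+=\begin{bmatrix}1\\1\end{bmatrix},\qquad\beta^+=3 .$$

By Corollary III.7, R1–R5 hold for all policies if and only if $r>3$. This covers Hill-type functions $f_1,f_2$ with values in $[0,1]$.

For comparison, normalize $v_2=1$ in (4). Its constraints become $c<1$ and $2/(1-c)\le v_1\le3-c$, which force $c\le2-\sqrt3$. The best bound that (4) gives is $r>7+4\sqrt3\approx13.9$.

**Example 2.** Let $\ell=2$ and consider

$$\emptyset\xrightarrow{\rho_1}\boldsymbol X_1,\qquad\boldsymbol X_1\xrightarrow{\rho_2}\boldsymbol X_2,\qquad\boldsymbol X_2\xrightarrow{\rho_3}\boldsymbol X_1,\qquad\boldsymbol X_2\xrightarrow{\rho_4}\emptyset,$$

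with $\rho_1\in[0,1]$, $\rho_2,\rho_3\in[1,4]$ and $\rho_4\in[1,2]$. The smallest upper bound is $A^+=\left[\begin{smallmatrix}-1&4\\4&-2\end{smallmatrix}\right]$, which is unstable. The interval test thus fails for every set-point.

On the other hand, $v=(1+6\varepsilon,\,1+5\varepsilon)$ and $w=(1/2,\,1/2)$ satisfy (10) whenever $\varepsilon>0$ and $r>1+6\varepsilon$. Since $\beta=\rho_1/\rho_4$ has maximum $1$, the exact condition is $r>1$.

**Example 3.** This example shows that separability cannot be removed from Theorem III.6. Let $\ell=1$ and $u\in[0,1]$, and consider

$$\boldsymbol X_1\xrightarrow{u}\boldsymbol X_2,\qquad\boldsymbol X_2\xrightarrow{u}\emptyset,\qquad\boldsymbol X_2\xrightarrow{1-u}\boldsymbol X_1,\qquad\boldsymbol X_1\xrightarrow{1-u}\emptyset .$$

Here $b=0$ and $A=\left[\begin{smallmatrix}-1&1-u\\u&-1\end{smallmatrix}\right]$. The matrix $A+A^\top$ is constant and negative definite, and $w_1\ge1$ in (13). For every $r>0$, statement (b) of Theorem III.6 therefore holds, and Theorem III.10 gives R1–R3 for the family of all signals.

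Now use the Markov policy $u=\mathbb I_{\{x_1\ge1\}}$ and start from $x\ne0$. The last molecule is never degraded, so $X$ never reaches $0$. On $\{x\ne0\}$, the function $f=\mathbb I_{\{x_1=0\}}$ satisfies $\mathbb Af\le2x_1-1$. Dynkin's formula gives

$$\mathbb E\int_0^tX_1\,ds\ge(t-1)/2 .$$

For $r<1/2$, R2 fails and, by (1), $\mathbb E[Z_2(t)]$ grows at least linearly. With coupled rates, a policy that observes the state can thus destabilize a loop that no signal destabilizes.

## VI. Conclusion

For unimolecular networks with separable compact uncertainty, antithetic integral control tolerates all predictable fluctuations of the rates exactly when it tolerates each constant value. For a box of rates, one linear program decides this. For arbitrary compact uncertainty and rates that depend on time only, the exact conditions are uniform stability, a gain bounded away from zero, and a set-point above the averaged basal output.

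For rates that are both coupled across reactants and dependent on the state, we have proved only the sufficient condition (10). An exact condition in that case, and an extension to bimolecular networks beyond Remark III.8, are left open.
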